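# A Sharp Characterization of the $\sqrt{H/N}$ Error Rule for Nested Sampling and Optimal Rates of Evidence Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested sampling is a standard method for computing the Bayesian evidence $Z$. Its output is customarily reported as $\ln\hat Z\pm\sqrt{H/N}$, where $N$ is the number of live points and $H$ is the Kullback–Leibler divergence of the posterior from the prior. This rule is heuristic, and whether $H$ and $N$ alone control the error has remained open. We settle the question for exact constrained sampling, assuming only $H<\infty$. The asymptotic variance is at most $\min\{2H,\ H+\ln 2-\frac12\}/N$, and both constants are sharp. For every finite $N$, an explicit reweighting of the run has error at most $c\sqrt{h\ln\ln(e^e+h)}+O(\sqrt h)$ at any fixed confidence level, where $h=H/N$ and $c>\sqrt2$ is arbitrary. No estimator based on the likelihood values of the run attains $c<\sqrt2$. Finally, we determine exactly when the classical weights are consistent, and show that finite $H$ does not suffice for them.

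## 1 Introduction

Bayesian model comparison and the evaluation of unnormalized probabilistic models both require the evidence $Z=\int L\,d\pi$ of a likelihood $L$ under a prior $\pi$. Nested sampling (Skilling, 2006) is widely used for this purpose, with applications to graphical models, imaging and the physical sciences (Murray et al., 2005; Cai et al., 2022; Ashton et al., 2022). It maintains $N$ live points and repeatedly replaces the worst one by a prior draw of higher likelihood. The prior volume above each discarded point is unknown and is estimated from the rank of that point, which makes the result random.

Skilling (2006) argued that the resulting error in $\ln Z$ is about $\sqrt{H/N}$, where the *information* $H$ is the divergence of the posterior from the prior. This rule became the default error bar (Feroz and Hobson, 2008; Cai et al., 2022). Its derivation treats the posterior as concentrated at a single prior volume, and Keeton (2011) pointed out that its accuracy had not been rigorously established. Fowlie et al. (2022) found it reliable in well-behaved examples, but also found examples in which the estimated uncertainty diverges. Existing theorems assume smoothness or higher moments of $L$, and their bounds depend on more than $H$. To our knowledge, no bound in terms of $H$ and $N$ alone has been proved for general likelihoods.

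We determine to what extent the rule is true. We first express the information and the asymptotic variance through the same pair of random variables, and use this to find the largest variance at each value of $H$ (Prop. 3.3). We then prove a normal approximation with error $O((H+1)/N)$ for every likelihood (Prop. 3.4). Together these results justify the rule when $H\ll N$, after a sharp additive correction of $\ln2-\frac12$ to $H$. When $H\gg N$, the rule fails for every estimator based on the likelihood values. The best uniform error bar is then $\sqrt{2(H/N)\ln\ln(H/N)}$ to leading order, and a simple change of weights comes arbitrarily close to this constant (Props. 3.5 and 3.6). Some change is necessary, since the classical weights can give $\hat Z=\infty$ almost surely for every $N$ although $H<\infty$ (Prop. A.4).

## 2 Related Work

**Error analysis of nested sampling:** Chopin and Robert (2010) proved a central limit theorem for a truncated evidence integral, assuming that the likelihood is a twice continuously differentiable function of the prior volume. Up to truncation and normalization, our quantity $V$ is their asymptotic variance. The Poisson description of a run appears in Guyader et al. (2011) and Huber and Schott (2014), and it verifies the rule for indicator likelihoods. Walter (2017) extended it to general likelihoods. He showed that the volumes $(1-1/N)^i$ make $\hat Z$ unbiased, with finite variance for large $N$ when $L$ has a prior moment of order greater than one. That condition is strictly stronger than $H<\infty$.

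Convergence is also discussed by Evans (2007) and Skilling (2009), and Salomone et al. (2018) analyze sequential Monte Carlo variants. Keeton (2011) proposed a moment-based error estimate. Fowlie et al. (2022) identified the quantity that we call $D$ as the dominant term of both his estimate and Skilling's.

**Probabilistic tools:** The quantity $D$ is also the channel simulation divergence of Goc and Flamich (2024), who prove bounds comparable to Eq. (6). Our uniform upper bound joins linear boundaries over geometric epochs, as in Darling and Robbins (1967) and Howard et al. (2021). The lower bound uses the standard mixture method for sparse alternatives (Ingster and Suslina, 2003). An unavoidable iterated logarithm of a similar kind is known in sequential testing (Farrell, 1964).

## 3 Error Analysis of Nested Sampling

### 3.1 Problem Setting

Let $\pi$ be a probability measure and let $L\ge0$ satisfy $0<Z=\int L\,d\pi<\infty$. The information is
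$$H=\int \frac LZ\ln\frac LZ\,d\pi .$$
Nested sampling starts with $N$ independent prior draws. At iteration $i$ it records the smallest live likelihood $L_i$ and discards that point. It then adds a fresh prior draw conditioned to rank above the discarded point. Ties are broken by independent uniform labels. We assume that these conditional draws are exact.

The *depth* of a point is $-\ln X$, where $X$ is the prior probability of ranking above it. Under the prior, the depth is $\mathrm{Exp}(1)$. The likelihood almost surely equals $\lambda(\text{depth})$ for a nondecreasing, right-continuous *profile* $\lambda:[0,\infty)\to[0,\infty)$, so that $Z=\int_0^\infty\lambda(t)e^{-t}dt$. Every profile with $0<Z<\infty$ occurs: take the uniform prior on $(0,1)$ and $L(\theta)=\lambda(-\ln\theta)$.

Let $\tau_i$ be the depth of the $i$th discarded point. By memorylessness, the live depths after iteration $i$ are $\tau_i$ plus $N$ independent $\mathrm{Exp}(1)$ variables. Hence $L_i=\lambda(\tau_i)$, and $\Pi(t)=\#\{i:\tau_i\le t\}$ is a Poisson process of rate $N$. We write
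$$S(t)=t-\Pi(t)/N,\qquad Q(t)=\Pi(t)/N^2 .$$
The process $S$ is a centered martingale with $\mathbb E[S(s)S(t)]=\min(s,t)/N$.

### 3.2 Evidence Estimators

Given *volumes* $1=x_0\ge x_1\ge\cdots\to0$, and with $L_0=0$, the estimate after $M$ iterations and its increasing limit are
$$\hat Z_M=\sum_{i=1}^M x_{i-1}(L_i-L_{i-1}),\qquad \hat Z=\hat Z_\infty=\sum_{i\ge1}(x_{i-1}-x_i)L_i .$$
We study the error $\Delta=\ln(\hat Z/Z)$ through the process $\xi(t)=t+\ln x_{\Pi(t)}$, for three choices of volumes.

| Volumes | $x_i$ | $\xi(t)$ |
|---|---|---|
| Classical (Skilling, 2006) | $e^{-i/N}$ | $S(t)$ |
| Unbiased (Walter, 2017), $N\ge2$ | $(1-1/N)^i$ | $S(t)-b\,\Pi(t)/N$ |
| Corrected (this paper) | $e^{-i/N-g(i/N^2)}$ | $S(t)-g(Q(t))$ |

Here $b=-N\ln(1-1/N)-1$, and its power series gives $0<b\le\frac1{2(N-1)}$. The correction is
$$g(u)=c\sqrt{u\,\phi(u)},\qquad \phi(u)=\ln\bigl(1+\ln(1+u)\bigr),\qquad c>\sqrt2 .$$
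The function $g$ is increasing. It is concave, being a multiple of the geometric mean of two concave functions. Since $g(0)=0$ and $\phi(u)\le u$, it satisfies
$$g(u+v)\le g(u)+g(v)\le g(u)+cv\qquad(u,v\ge0). \tag{1}$$

### 3.3 Equivalent Expressions of the Error and the Information

Define the measure $\mu(dt)=e^{-t}d\lambda(t)/Z$ on $[0,\infty)$, with the convention $\lambda(0-)=0$. Write $\bar\mu(t)=\mu((t,\infty))$. The following representation is essentially that of Walter (2017).

**Proposition 3.1 (An equivalent expression of the error).** *The measure $\mu$ is a probability measure. Almost surely, for all $1\le M\le\infty$,*
$$\frac{\hat Z_M}{Z}=\int e^{\xi(t)}\,\mathbb 1[\Pi(t)<M]\,\mu(dt). \tag{2}$$

*Proof.* Tonelli's theorem gives $\int e^{-t}d\lambda(t)=\int\lambda(t)e^{-t}dt=Z$. Almost surely no $\tau_i$ is a jump of $\lambda$. Then $L_i-L_{i-1}$ is the $d\lambda$-measure of $\{t:\Pi(t)=i-1\}$. Multiply by $x_{i-1}$, sum over $i\le M$, and substitute $d\lambda=Ze^t\,d\mu$. ∎

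The relevant summaries of $\mu$ are
$$D=\int t\,\mu(dt)=\int_0^\infty\bar\mu(t)\,dt,\qquad V=\iint\min(s,t)\,\mu(ds)\mu(dt)=\int_0^\infty\bar\mu(t)^2dt .$$
When $D<\infty$, the linear part of the error is $A=\int S\,d\mu$. It satisfies
$$\mathbb EA=0,\qquad \mathbb EA^2=\frac VN,\qquad \int\frac{\Pi}{N}\,d\mu=D-A\ge0,\qquad \mathbb E\int S^2d\mu=\frac DN. \tag{3}$$

To compare these quantities with $H$, let $W$ be the depth of a posterior draw. Its density is $q(t)=e^{-t}\lambda(t)/Z$, and its tail is $F(t)=\int_t^\infty q$. Put
$$t_*=\inf\{t:\lambda(t)>0\},\qquad U=F(W),\qquad Y=F(W)/q(W).$$

**Proposition 3.2 (Equivalent expressions of $H$ and $V$).** *Let $H<\infty$. Then $U$ is uniform on $(0,1)$, $Y\ge1$, and*
$$H=t_*+\mathbb E[Y-1-\ln Y], \tag{4}$$
$$V=t_*+\mathbb E\bigl[U(Y-1)^2/Y\bigr]. \tag{5}$$
*Moreover,*
$$H\le D\le H+\ln(1+D),\qquad D\le H+\sqrt{2H}. \tag{6}$$

*Proof.* The variable $U$ is uniform because $W$ has a density. We have $q(t)=\int_{[0,t]}e^{-(t-s)}\mu(ds)$. Thus $W$ has the law of $T+T'$, where $T\sim\mu$ and $T'\sim\mathrm{Exp}(1)$ are independent. Splitting the event $\{T+T'>t\}$ according to whether $T>t$ gives
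$$F=\bar\mu+q .$$
In particular $Y\ge1$ and $\mathbb EW=\int F=D+1$.

The information is the divergence of $q$ from $\mathrm{Exp}(1)$. The Donsker–Varadhan inequality therefore gives $\frac12\mathbb EW\le H+\ln\int_0^\infty e^{t/2}e^{-t}dt$, so $D<\infty$.

On $[0,t_*)$ we have $\bar\mu=1$. On $(t_*,\infty)$ we have $q>0$ and $\bar\mu=q\,(F/q-1)$. Integrating $\bar\mu$ and $\bar\mu^2$ yields
$$D=t_*+\mathbb E[Y-1],\qquad V=t_*+\mathbb E\bigl[q(W)(Y-1)^2\bigr].$$
Since $q(W)=U/Y$, Eq. (5) follows. Also,
$$H=\mathbb E[W+\ln q(W)]=(D+1)+\mathbb E\ln U-\mathbb E\ln Y=D-\mathbb E\ln Y,$$
which proves Eq. (4).

Jensen's inequality gives $0\le\mathbb E\ln Y\le\ln(1+D)$, which is the first part of Eq. (6). For the second part, let $s=\sqrt{2H}$ and $d=s+s^2/2$. Then $1+d\le e^s$, so $d-\ln(1+d)\ge H\ge D-\ln(1+D)$. The map $x\mapsto x-\ln(1+x)$ is strictly increasing on $[0,\infty)$, so $D\le d$. ∎

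The identity $\int F=\mathbb EW$ used above converts an average over likelihood thresholds into an expectation weighted by depth. Zhou et al. (2025) prove the same identity for the area under a risk–coverage curve.

### 3.4 The Largest Variance for a Given Information

The law of $U$ does not depend on the likelihood. We can therefore compare Eqs. (4) and (5) by optimizing over $Y$ separately for each value of $U$.

**Proposition 3.3 (Sharp bound on the variance).** *Every likelihood with $H<\infty$ satisfies*
$$V\le\min\{2H,\ H+\ln2-\tfrac12\}. \tag{7}$$
*Neither the factor $2$ nor the constant $\ln2-\frac12$ can be decreased. For each $H\in(0,\infty)$, the largest possible $V$ is attained by a likelihood $L(\theta)=\min\{1,a^2/\theta^2\}$, $0<a<1$, under the uniform prior on $(0,1)$.*

*Proof.* For $\kappa\in[1,2]$, $u\in(0,1)$ and $y\ge1$, let
$$f_\kappa(u,y)=\frac{u(y-1)^2}{y}-\kappa(y-1-\ln y),\qquad \partial_yf_\kappa=\frac{y-1}{y^2}\bigl(u-(\kappa-u)y\bigr).$$
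The maximum over $y\ge1$ is attained at $y_\kappa(u)=\max\{1,u/(\kappa-u)\}$. By Prop. 3.2,
$$V-\kappa H=(1-\kappa)t_*+\mathbb Ef_\kappa(U,Y)\le\int_0^1f_\kappa(u,y_\kappa(u))\,du. \tag{8}$$
For $\kappa=2$ we have $y_2\equiv1$, and the integral vanishes. For $\kappa=1$ it equals
$$\int_{1/2}^1\Bigl(\ln\frac u{1-u}-2(2u-1)\Bigr)du=\ln2-\frac12 .$$
This proves Eq. (7).

Now take $L(\theta)=\min\{1,a^2/\theta^2\}$. Then $Z=a(2-a)$ and $t_*=0$. Set $\kappa=2/(2-a)$ and evaluate $q$ and $F$ at depth $-\ln\theta$.

- For $\theta\le a$, we have $q=F=\theta/Z\le\kappa/2$.
- For $\theta>a$, we have $q=a^2/(\theta Z)$ and $F=\kappa-q>\kappa/2$.

Hence $Y=y_\kappa(U)$, and equality holds in Eq. (8). This likelihood therefore maximizes $V$ among all likelihoods with the same information. Direct integration gives
$$H_a=-\ln\bigl(a(2-a)\bigr)-\frac{2(1-a+a\ln a)}{2-a},\qquad V_a=\frac4{(2-a)^2}\int_a^1\frac{(1-w)^2}{w}\,dw .$$
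As $a\to1$, we have $H_a\sim\frac23(1-a)^3$ and $V_a\sim\frac43(1-a)^3$. As $a\to0$, we have $H_a=\ln\frac1a-\ln2-1+o(1)$ and $V_a=\ln\frac1a-\frac32+o(1)$. These limits prove sharpness of both constants. By continuity, $H_a$ takes every positive value. ∎

### 3.5 Statistical Properties

We first show that $V/N$ describes the actual error when $H\ll N$. We then give a bound for all $H$ and $N$. Let $d_W$ denote the Wasserstein distance of order one.

**Proposition 3.4 (Finite sample normal approximation).** *Use the unbiased volumes, and let $N\ge2$ and $H<\infty$. Then*
$$\mathbb E|\Delta|\le\sqrt{\frac VN}+\frac D{N-1},\qquad d_W\bigl(\Delta,\ \mathcal N(0,V/N)\bigr)\le\frac{D+1}{N-1}.$$
*In particular, $\sqrt N\Delta$ converges in distribution to $\mathcal N(0,V)$.*

*Proof.* We have $\mathbb E(1-1/N)^{\Pi(t)}=e^{-t}$. Thus Eq. (2) gives $\mathbb Ee^\Delta=1$, and so $\mathbb E\Delta\le0$. Jensen's inequality under $\mu$, together with Eq. (3), gives
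$$\Delta\ge\int\xi\,d\mu=A-b(D-A). \tag{9}$$
Let $G\ge0$ be the difference between the two sides. Then $\mathbb EG=\mathbb E\Delta+bD\le bD$. Since $D-A\ge0$,
$$\mathbb E|\Delta-A|\le\mathbb EG+b\,\mathbb E[D-A]\le2bD\le\frac D{N-1}.$$
The first claim follows from $\mathbb EA^2=V/N$.

For the second claim we use the following result of Peccati et al. (2010, Section 3). Let $I(f)$ be a compensated Poisson integral with intensity $\nu$ and $\int f^2d\nu=1$. Then $d_W(I(f),\mathcal N(0,1))\le\int|f|^3d\nu$.

By Fubini's theorem, $A=-\frac1N\int\bar\mu(t)\,(d\Pi(t)-N\,dt)$ almost surely. If $V=0$, then $A=0$. Otherwise, rescaling the cited bound gives
$$d_W\bigl(A,\mathcal N(0,V/N)\bigr)\le\frac{\int\bar\mu^3}{N\int\bar\mu^2}\le\frac1N .$$
The triangle inequality completes the proof. ∎

By Eqs. (6) and (7), both bounds are controlled by $H$ and $N$ alone. Appendix A.1 also shows that $N\,\mathbb E\Delta^2\to V$, and that the usual plug-in estimate $\hat H$ is consistent. Consequently, with the unbiased volumes and the standard normal quantile $z_{1-\alpha/2}$, the interval
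$$\ln\hat Z\ \pm\ z_{1-\alpha/2}\sqrt{\min\{2\hat H,\ \hat H+\ln2-\tfrac12\}/N}$$
has asymptotic coverage at least $1-\alpha$ whenever $0<H<\infty$.

The unbiased volumes are poor when $H\gg N$. For an indicator likelihood, Eq. (9) is an equality, and $\mathbb E\Delta=-bH\le-H/(2N)$. The corrected volumes remove most of this loss. Their guarantee also covers any termination rule that runs long enough.

**Proposition 3.5 (Convergence rate of the corrected volumes).** *Use the corrected volumes with $c>\sqrt2$, and let $\delta\in(0,1)$. There is a constant $K=K(c,\delta)$ with the following property. For every $N\ge1$ and every likelihood with $h=H/N<\infty$, with probability at least $1-\delta$,*
$$-c\sqrt{h\,\phi(h)}-K\sqrt h\ \le\ \ln\frac{\hat Z_M}{Z}\ \le\ K\min\{1,\sqrt h\}$$
*simultaneously for all $M\ge M_0:=KN\bigl(H+\sqrt{N(H+1)}\bigr)$, including $M=\infty$. For each fixed likelihood with $H<\infty$, we also have $\sqrt N\Delta\to\mathcal N(0,V)$ in distribution.*

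*Proof.* If $H=0$, then $D=0$ and $\hat Z_M=Z$. Assume $H>0$.

*Upper side.* Since $\hat Z_M\le\hat Z$, it suffices to bound $\Delta$. By Prop. A.3 there is $K_1=K_1(c,\delta)\ge0$ such that $\sup_t\xi(t)\le K_1$ with probability at least $1-\delta/4$. On this event $\Delta\le K_1$, which handles $h\ge1$.

On the same event, $\xi\le\min\{S,K_1\}$. Taylor's theorem then gives $e^\xi\le1+S+\frac12e^{K_1}S^2$. Hence
$$\Delta\le e^\Delta-1\le A+\tfrac12e^{K_1}\int S^2d\mu . \tag{10}$$
For $h<1$, Eqs. (3), (6) and (7) give $\mathbb EA^2\le2h$ and $\mathbb E\int S^2d\mu\le h+\sqrt{2h}\le3\sqrt h$. By Markov's inequality, for $K$ large enough the right side of Eq. (10) exceeds $K\sqrt h$ with probability at most $\delta/4$.

*Lower side.* Let $t_0=2D\max\{1,h^{-1/2}\}$. Markov's inequality gives $\bar\mu(t_0)\le\frac12\min\{1,\sqrt h\}$, so $\ln\mu([0,t_0])\ge-\sqrt h$. By Eq. (6), $t_0\le8\bigl(H+\sqrt{N(H+1)}\bigr)$. Therefore, for $K\ge32/\delta$,
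$$\Pr(\Pi(t_0)\ge M_0)\le Nt_0/M_0\le\delta/4 .$$

Let $\mu_0$ be $\mu$ conditioned on $[0,t_0]$, and put $A_0=\int S\,d\mu_0$. Since $\bar\mu_0\le\bar\mu$, applying Eq. (3) to $\mu_0$ gives
$$\mathbb EA_0^2\le 2h,\qquad \int Q\,d\mu_0\le\frac{D+|A_0|}N\le h+\sqrt{2h}+|A_0| .$$
Suppose $\Pi(t_0)<M_0\le M$. Restrict the integral in Eq. (2) to $[0,t_0]$. Jensen's inequality for the exponential and for $g$, followed by Eq. (1), gives
$$\ln\frac{\hat Z_M}Z\ge-\sqrt h+A_0-g\Bigl(\int Q\,d\mu_0\Bigr)\ge-g(h)-(1+\sqrt2\,c)\sqrt h-(1+c)|A_0| .$$
By Chebyshev's inequality, $|A_0|\le\sqrt{8h/\delta}$ with probability at least $1-\delta/4$. A union bound over the four exceptional events proves the finite sample claim.

*Limit law.* Jensen's inequality and $g(u)\le cu$ give $\Delta\ge A-c(D-A)/N$. Since $\delta$ is arbitrary in Eq. (10), it follows that $\Delta=A+O_{\Pr}(1/N)$ for a fixed likelihood. The proof of Prop. 3.4 shows that $\sqrt NA\to\mathcal N(0,V)$. ∎

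The volumes do not depend on $H$. For $H\le N$ the bound is a constant multiple of $\sqrt{H/N}$, and for large $h$ we have $\phi(h)\sim\ln\ln h$.

### 3.6 Optimality of the Rate

We now allow any estimator $\hat\ell$ of $\ln Z$ that is a measurable function of the entire sequence $(L_i)_{i\ge1}$ and of independent randomness. The obstacle is a likelihood with negligible posterior mass at many widely separated depths. A chance fluctuation makes one of them appear dominant, and the run cannot distinguish this from a likelihood in which it is dominant.

**Proposition 3.6 (The iterated logarithm is necessary).** *Fix $N\ge1$, $0\le c<\sqrt2$ and $0\le K<\infty$. Let $r(h)=c\sqrt{h\,\phi(h)}+K(1+\sqrt h)$. Every estimator $\hat\ell$ satisfies*
$$\inf_L\ \Pr\bigl(|\hat\ell-\ln Z|\le r(H/N)\bigr)\le\tfrac12 ,$$
*where the infimum is over bounded likelihoods without ties.*

*Proof.* Choose $c'\in(c,\sqrt2)$. Choose $\rho\ge2$ so large that $\gamma=\rho/(\rho-1)$ satisfies $c\gamma<c'$. Let $J$ be a large integer. All $o(1)$ terms refer to $J\to\infty$ and are uniform over $J<j\le2J$.

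*Construction.* Set $t_0=0$, $t_i=t_{i-1}+N\rho^i$ and $m_i=\rho^{-2i}$. Then $t_i\le N\gamma\rho^i$. The reference profile is
$$\lambda_0(t)=1-e^{-t}+\sum_{i=0}^{2J}m_ie^{t_i}\,\mathbb 1[t\ge t_i].$$
For $J<j\le2J$, put $s_j=c'\sqrt{\rho^j\ln J}$ and $\epsilon_j=s_j/(N\rho^j)=o(1)$. Define
$$\sigma_j(t)=\int_0^t\bigl(1-\epsilon_j\mathbb 1[t_{j-1}<v\le t_j]\bigr)dv,\qquad \lambda_j=\lambda_0\circ\sigma_j^{-1}.$$
Thus $\lambda_j$ shortens the $j$th segment by $s_j$. All these profiles are bounded and strictly increasing, so there are no ties.

*Separation.* The measure $e^{-t}d\lambda_0(t)$ has atoms $m_i$ at $t_i$. For $\lambda_j$, the atoms with $i\ge j$ move to $t_i-s_j$ and have mass $m_ie^{s_j}$. In every case the continuous part has mass and first moment at most one, because the continuous part of the profile increases by at most one.

For $\lambda_0$ we obtain $1\le Z_0\le3$, and by Eq. (6),
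$$H_0\le1+\sum_im_it_i\le3N .$$
For $\lambda_j$ we have $Z_j\ge\max\{1,m_je^{s_j}\}$. The atoms with $i\le j$ contribute at most $t_j$ to $D$, so
$$H_j\le1+t_j+\sum_{i>j}\frac{m_i}{m_j}t_i\le1+N\gamma^2\rho^j .$$
Since $\phi(1+\gamma^2\rho^j)=(1+o(1))\ln J$ and $r$ is nondecreasing,
$$\ln Z_j-r(H_j/N)\ge s_j-2j\ln\rho-r(1+\gamma^2\rho^j)=(c'-c\gamma-o(1))\sqrt{\rho^j\ln J}.$$
This tends to infinity. Let $B=\{\hat\ell\le\ln3+r(3)\}$. For large $J$, success under $\lambda_0$ implies $B$, whereas success under any $\lambda_j$ implies its complement.

*Indistinguishability.* Observing $(L_i)$ is equivalent to observing the points $\lambda_0^{-1}(L_i)$. Under $\lambda_0$ they form a Poisson process of rate $N$. Under $\lambda_j$ the rate changes to $N(1-\epsilon_j)$ on $(t_{j-1},t_j]$ and is unchanged elsewhere.

Let $n_j$ count the points in that interval, and put $\nu_j=N^2\rho^j$. The likelihood ratio of the two laws is $\Lambda_j=e^{\nu_j\epsilon_j}(1-\epsilon_j)^{n_j}$. Under $\lambda_0$ these ratios are independent with mean one. Choose $p\in(1,2]$ with $pc'^2<2$. Since $\nu_j\epsilon_j^2=c'^2\ln J$,
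$$\mathbb E_0\Lambda_j^p=\exp\bigl(\nu_j[(1-\epsilon_j)^p-1+p\epsilon_j]\bigr)=J^{p(p-1)c'^2/2+o(1)} .$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$ for independent centered variables and $1\le p\le2$. Using $|\Lambda_j-1|^p\le\Lambda_j^p+1$, we obtain
$$\mathbb E_0\Bigl|\frac1J\sum_{j=J+1}^{2J}\Lambda_j-1\Bigr|^p\le J^{(p-1)(pc'^2/2-1)+o(1)}\to0 .$$
Thus the total variation distance between the law $P_0$ under $\lambda_0$ and the uniform mixture $\bar P$ of the alternatives tends to zero. Hence $P_0(B)+\bar P(B^c)\le1+o(1)$. At least one of the $J+1$ likelihoods therefore has success probability at most $\frac12+o(1)$. ∎

Taking $c=0$ shows that no constant multiple of $\sqrt{H/N}$ has coverage uniformly above one half, whichever estimator is used.

## 4 Examples

All examples use the uniform prior on $(0,1)$ and are computed analytically.

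**Indicator likelihood.** For $L=\mathbb 1[\theta\le a]$, the measure $\mu$ is a point mass and $V=D=H=\ln(1/a)$. The usual rule gives the exact asymptotic variance.

**Gaussian likelihood.** A centered isotropic Gaussian likelihood in two dimensions, with a uniform prior on a concentric disc, corresponds to $L=e^{-\theta/a}$. As $a\to0$,
$$H=\ln\tfrac1a-1+o(1),\qquad V=\int_0^{1/a}\bigl(1-(1+w)e^{-w}\bigr)^2\frac{dw}w+o(1).$$
Hence $V-H\to\gamma_E+\frac14-\ln2\approx0.134$, where $\gamma_E$ is Euler's constant. The usual rule understates the variance here, by an amount below the universal limit $\ln2-\frac12\approx0.193$.

**A deep spike.** For $\mu=(1-p)\delta_0+p\delta_t$ we have $D=pt$ and $V=p^2t$. Take $p=t^{-2/3}$ and let $t\to\infty$. Then $V\to0$, while $H\to\infty$ by Eq. (6). In general, therefore, $\sqrt{H/N}$ can only serve as an upper bound on the scale of the error.

**A singular likelihood.** Let $L=\theta^{-1}\exp\bigl(-\sqrt{1+\ln(1/\theta)}\bigr)$. Both $q$ and the density of $\mu$ on $(0,\infty)$ are within constant factors of $e^{-\sqrt{1+t}}$. Thus $H<\infty$, and Props. 3.4 and 3.5 apply. However, the numbers $z_j$ in Prop. A.4 are bounded. With the classical volumes, $\hat Z_M\to\infty$ almost surely as $M\to\infty$, for every $N$.

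## 5 Conclusion and Future Work

With suitable volumes, the information and the number of live points control the error of nested sampling without any further regularity. For $H\ll N$, the rule $\sqrt{H/N}$ is valid as an upper bound once $H$ is replaced by $\min\{2H,H+\ln2-\frac12\}$. For $H\gg N$, it must be multiplied by $\sqrt{2\ln\ln(H/N)}$ to leading order. The corrected volumes cover both regimes and require no additional likelihood evaluations.

Our analysis assumes exact constrained draws. If each of $M$ replacements is within total variation distance $\varepsilon$ of its target given the past, a coupling extends Prop. 3.5 to $\hat Z_M$ with additional failure probability $M\varepsilon$. Bounds in terms of $H$ for short Markov chain replacements are left for future work. Our lower bound does not cover estimators that use the positions of the points, or runs that vary $N$ adaptively.

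## Impact Statement

This work is theoretical. Its intended use is to make the uncertainties reported in Bayesian model comparison more reliable.

## A Appendix

### A.1 Additional Proofs

**Proposition A.1 (Mean squared error).** *With the unbiased volumes and $H<\infty$, we have $N\,\mathbb E\Delta^2\to V$.*

*Proof.* By Prop. 3.4, it suffices to show that $N\Delta^2$ is uniformly integrable. Eq. (9) gives $\Delta^-\le(1+b)|A|+bD$. The fourth cumulant of $A$ is $N^{-3}\int\bar\mu^4$, so $N^2\mathbb EA^4\le3V^2+V$. Hence $\sqrt N\Delta^-$ is bounded in $L^4$.

For the positive part, fix $t_0$. Let $R_1$ and $R_2$ be the $\mu$-integrals of $e^\xi-1$ over $[0,t_0]$ and $(t_0,\infty)$. Then
$$\Delta^+\le|R_1|+\ln(1+R_2^+).$$
For $k=0,\dots,4$, uniformly in $t\le t_0$,
$$\mathbb Ee^{k\xi(t)}=\exp\bigl(kt+Nt[(1-1/N)^k-1]\bigr)=1+\binom k2\frac tN+O(N^{-2}).$$
The fourth difference of a quadratic in $k$ vanishes, so $\mathbb E(e^{\xi(t)}-1)^4=O(N^{-2})$. Thus $\sqrt NR_1$ is bounded in $L^4$.

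Let $m=\bar\mu(t_0)$. If $m=0$, then $R_2=0$. Otherwise, write $R_2=m(R-1)$, where $R$ is the integral of $e^\xi$ under $\mu$ conditioned on $(t_0,\infty)$. For $z\ge0$,
$$\ln^2(1+z)\le2\bigl(z-\ln(1+z)\bigr)\le2\bigl(z-m\ln(1+z/m)\bigr).$$
Therefore $\ln^2(1+R_2^+)\le2m(R-1-\ln R)$. Use $\mathbb ER=1$ and apply Eq. (9) to the conditional measure. Since $Nb\le1$, this gives
$$N\,\mathbb E\ln^2(1+R_2^+)\le2\int_{(t_0,\infty)}t\,\mu(dt).$$
The right side does not depend on $N$ and tends to zero as $t_0\to\infty$. So $\sqrt N|\Delta|$ is at most the sum of a sequence bounded in $L^4$ and a sequence of arbitrarily small $L^2$ norm. Its square is therefore uniformly integrable. ∎

**Proposition A.2 (Consistency of $\hat H$).** *With the unbiased volumes and $H<\infty$,*
$$\hat H=\sum_{i\ge1}(x_{i-1}-x_i)\frac{L_i}{\hat Z}\ln\frac{L_i}{\hat Z}\ \longrightarrow\ H\quad\text{in probability}.$$

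*Proof.* We have $\mathbb Ee^{\xi(t)}=1$ and $\mathrm{Var}(e^{\xi(t)})=e^{t/N}-1$. So $\mathbb E|e^{\xi(t)}-1|$ is at most $2$ and tends to zero for each $t$.

Let $f\ge0$ be continuous and nondecreasing, with $f(L)$ integrable. Apply Eq. (2) to the profile $f\circ\lambda$ and use dominated convergence. This gives
$$\sum_i(x_{i-1}-x_i)f(L_i)\to\int f(L)\,d\pi\quad\text{in }L^1,$$
and the statement is trivial if the integral is zero. The identity function is such an $f$. Since $H<\infty$, the function $y\ln y$ is the difference of two such functions, the subtracted one being bounded by $1/e$. The claim follows by continuous mapping. ∎

**Proposition A.3 (A boundary that is uniform in $N$).** *For $c>\sqrt2$ and $\delta\in(0,1)$, there is $K_1$ such that for all $N\ge1$,*
$$\Pr\Bigl(\sup_{t\ge0}\,[S(t)-g(Q(t))]>K_1\Bigr)\le\delta .$$

*Proof.* For $0<\beta<1$, the process $e^{\beta t}(1-\beta/N)^{\Pi(t)}$ is a nonnegative martingale with mean one. We have $-\ln(1-z)\le z+\frac{z^2}{2(1-z)}$ for $0\le z<1$. The logarithm of the martingale is therefore at least $\beta S(t)-\frac{\beta^2Q(t)}{2(1-\beta)}$. Ville's inequality gives, for $a>0$,
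$$\Pr\Bigl(\exists t:\ S(t)\ge\frac{\beta Q(t)}{2(1-\beta)}+\frac a\beta\Bigr)\le e^{-a}. \tag{11}$$

Choose $\eta>1$ with $\sqrt2\,\eta<c$. Set $u_j=\eta^j$, $a_j=\eta\ln j$ and $\beta_j=\sqrt{2a_j/u_j}$, so that $\beta_j\to0$. When $u_{j-1}\le Q(t)\le u_j$, the boundary in Eq. (11) with parameters $(\beta_j,a_j)$ is at most
$$\frac{\sqrt{2a_ju_j}}{1-\beta_j}=(\sqrt2\,\eta+o(1))\sqrt{u_{j-1}\ln j}.$$
For large $j$, this is below $g(u_{j-1})=(c+o(1))\sqrt{u_{j-1}\ln j}$. Choose $J$ so that this comparison holds for all $j>J$ and $\sum_{j>J}j^{-\eta}\le\delta/2$. With probability at least $1-\delta/2$, we then have $S(t)\le g(Q(t))$ whenever $Q(t)\ge u_J$.

For the remaining times, apply Eq. (11) with $\beta=\frac12$ and $a=\ln(2/\delta)$. This proves the claim with $K_1=u_J/2+2\ln(2/\delta)$. ∎

### A.2 The Classical Volumes

For $j\ge1$, let $m_j=\mu([2^j,2^{j+1}))$ and $z_j=2^{-j/2}\ln(1/m_j)\in[0,\infty]$. The next result makes no assumption on $H$.

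**Proposition A.4 (Exact criterion for consistency).** *Use the volumes $e^{-i/N}$.*

1. *If $\sum_je^{-Cz_j^2}<\infty$ for some $C>0$, then $\hat Z\to Z$ in probability as $N\to\infty$.*
2. *Otherwise, $\hat Z=\infty$ almost surely for every $N\ge1$.*

*Proof.* By Eq. (2), $\hat Z/Z=\int e^S\,d\mu$. Blocks with $m_j=0$ can be ignored.

*Part 1.* For $\beta\ge0$ we have $\mathbb Ee^{\beta S(t)}\le e^{\beta^2t/(2N)}$. Doob's inequality gives
$$\Pr\Bigl(\sup_{t\le2^{j+1}}S(t)>\tfrac12\ln(1/m_j)\Bigr)\le e^{-Nz_j^2/16}.$$
Let $N\ge16C$. With probability at least $1-\sum_{j\ge J}e^{-Cz_j^2}$, the integral over $[2^J,\infty)$ is at most $\sum_{j\ge J}\sqrt{m_j}$. Both sums tend to zero as $J\to\infty$, the second because $z_j\to\infty$. For fixed $J$, we have $\sup_{t\le2^J}|S(t)|\to0$ in probability. So the integral over $[0,2^J)$ converges in probability to $\mu([0,2^J))$. Letting $J\to\infty$ proves Part 1.

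*Part 2.* Fix $N$. Indices with $z_j>j$ contribute a convergent series for every $C$. We discard them, and the remaining series still diverges for every $C$. For the remaining indices define
$$G_j=\{S(2^{j-1})\ge-2\cdot2^{j/2}\},$$
$$B_j=\bigl\{S(2^j)-S(2^{j-1})\ge(z_j+4)2^{j/2}\bigr\}\cap\Bigl\{\inf_{2^j\le t\le2^{j+1}}[S(t)-S(2^j)]\ge-2\cdot2^{j/2}\Bigr\}.$$
On $G_j\cap B_j$ we have $S\ge\ln(1/m_j)$ throughout the $j$th block. That block then contributes at least one to $\hat Z/Z$.

By Kolmogorov's inequality, $G_j$ and the second event in $B_j$ each have probability at least $3/4$. For the first event in $B_j$, split $[2^{j-1},2^j]$ into $k=\lceil(z_j+4)^2\rceil\le2z_j^2+33$ equal intervals. It suffices that each of the $k$ increments of $S$ be at least $\sqrt{2^j/k}$, which is $\sqrt{2N}$ times its standard deviation. The interval lengths tend to infinity because $z_j\le j$. By the central limit theorem, for large $j$ each increment meets this threshold with probability at least some $p=p(N)\in(0,1)$. Independence gives
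$$\Pr(B_j)\ge\tfrac34\,p^{2z_j^2+33}\ \text{ for large }j,\qquad\text{so}\qquad\sum_j\Pr(B_j)=\infty .$$
Events $B_j$ whose indices have the same parity are independent. By the second Borel–Cantelli lemma, infinitely many $B_j$ occur almost surely.

Fix $J\le J'$. The event that $j$ is the last index in $[J,J']$ for which $B_j$ occurs depends only on increments after time $2^{j-1}$. It is therefore independent of $G_j$. Summing over $j$ gives
$$\Pr\Bigl(\bigcup_{J\le j\le J'}(G_j\cap B_j)\Bigr)\ge\frac34\Pr\Bigl(\bigcup_{J\le j\le J'}B_j\Bigr).$$
Let $J'\to\infty$ and then $J\to\infty$. With probability at least $3/4$, infinitely many blocks contribute at least one, and $\hat Z=\infty$. Divergence of $\int e^S\,d\mu$ does not depend on the increments of $S$ over any bounded interval. By Kolmogorov's zero–one law, its probability is one. ∎

The right side of Eq. (2) is increasing in the volumes, and $N/(N+1)\ge e^{-1/N}$. Part 2 therefore also applies to the commonly used volumes $(N/(N+1))^i$.
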